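\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Raced Reflection: A Minimax Theory of Verifier-Gated\\ Memory Updates under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LLM agents often improve by editing a textual memory and keeping only the
edits that a verifier approves. Chen et al.\ (2026) proved geometric and
polynomial rates for this loop when the verifier reports the exact risk.
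For a noisy verifier they gave a safety guarantee but no rate. We remove
the exact verifier and determine what its removal costs. Suppose that at
risk $R$ a proposal helps with probability at least $c_1R^\beta$, and then
removes a fraction at least $c_2$ of the risk on average. We prove that the
minimax risk after $N$ noisy verifier calls has order
$\min\{1,(c_1c_2^3N)^{-1/(1+\beta)}\}$, with absolute constants and no
logarithmic factors, for $c_1\le1/4$ and $c_2\le1/2$. The lower bound covers
every search procedure, even with unlimited proposals. The upper bound is
attained by Raced Memory Ascent (RMA), which knows none of $c_1$, $c_2$,
$\beta$ and $N$. Both bounds are cases of a general law in which an
improvement is worth its probability times the cube of its relative size.
When $c_2$ is supplied, RMA also matches the proposal count of the
exact-verifier theorem up to an absolute factor.
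\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent with frozen weights can still learn by writing reflections into a
memory \citep{shinn2023}. Some reflections help and others hurt, so a gate
must decide which to keep. \citet{chen2026} analyse Stochastic Reflective
Memory Ascent (SRMA), whose gate keeps a candidate exactly when its
verifier risk is lower. Their main convergence result (Theorem~5 there)
assumes that a proposal is an improvement with probability at least
$c_1R^\beta$, with mean relative size at least $c_2$. Writing $c=c_1c_2$,
it bounds the risk after $T$ proposals by
\begin{equation}
\label{eq:source}
\E R_T\le(1-c)^Tr_0\quad(\beta=0),\qquad
\E R_T\le(r_0^{-\beta}+c\beta T)^{-1/\beta}\quad(0<\beta\le1).
\end{equation}

This result needs the exact risk of every candidate. A run on a sampled
task supplies only a noisy score, often a single bit. For that case, their
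Proposition~4 gives a confidence gate that is unlikely to accept a harmful
edit, but it does not bound the speed of progress. Three questions remain.
First, does the rate~\eqref{eq:source} survive noise? Second, how many
verifier calls are necessary, and could a procedure that branches or
backtracks use fewer than a gate does? Third, must the gate know how large
and how frequent the improvements are?

We answer all three up to absolute constants. To reach expected risk $\eps$
one needs, in the worst case, order
\[
\frac{1}{c_1c_2^3\,\eps^{1+\beta}}
\]
verifier calls, and one algorithm without problem-dependent parameters
achieves this. The expression has a simple reading. Halving the risk takes
about $1/c_2$ improvements. Each is hidden among $1/(c_1\eps^\beta)$
proposals, and recognising it takes about $1/(c_2^2\eps)$ calls per
proposal. The difficulty is to show that no procedure can share this work
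between steps, and that nothing is lost to union bounds or to the search
for the right step size.

Our contributions are: \textbf{(1)} a cubic condition on the proposal law,
implied by the SRMA conditions, that governs the noisy problem
(Sec.~\ref{sec:formulation}); \textbf{(2)} a lower bound for all procedures
(Sec.~\ref{sec:lower}); \textbf{(3)} RMA, which matches that bound for every
monotone profile of the cubic condition simultaneously
(Theorem~\ref{thm:main}); \textbf{(4)} the rates~\eqref{eq:source} under
noise, from worst-case initial risk and up to a constant factor in $T$
(Theorem~\ref{thm:proposals}); and \textbf{(5)} a variant whose risk is
monotone with high probability (Proposition~\ref{prop:monotone}).

\section{Related Work}
\label{sec:related}

\textbf{Statistical gates for self-improving agents.} The closest work is
\citet{chen2026}, whose model and conditions we use. PACE
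\citep{shawn2026} controls false acceptance of a single candidate. TRUST
\citep{gao2026} controls the proportion of harmful acceptances and bounds
the gain in terms of the candidates proposed. \citet{cai2026} show that
validated gains accumulate. They also show that validating one candidate at
remaining gap $u$ can require order $1/u$ evaluations, and give a design
that uses order $u^{-2}$ up to logarithms. We determine the cost of the
whole search, which includes finding the candidates, and we know of no
earlier minimax rate for it.

\textbf{Noisy search and bandits.} Hill-climbing with statistical tests goes
back at least to PALO \citep{greiner1996}, which seeks an approximate local
optimum. \citet{linz2022} analyse adaptive random search with estimated
values, and \citet{zhou2026} obtain rates for noisy search with independent
candidates. Independent candidates also define the infinitely-armed bandit.
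There, for bounded losses whose means have mass of order $u^\beta$ below
$u$, \citet{carpentier2015} obtain $N^{-1/\max\{1,\beta\}}$ up to
logarithms. Our exponent is smaller because a harmful edit can be almost as
good as the incumbent, which makes it expensive to reject.

\textbf{Techniques.} We use median elimination \citep{evendar2006} as a black
box and compare memories by a Bernoulli race \citep{dughmi2017}. Dividing
a budget among geometric scales is familiar from restarts and Hyperband
\citep{luby1993,li2018}, where it costs a logarithmic factor. We avoid that
factor with thresholds that move slightly between stages, a device used for
biased coins and bandits by \citet{grossman2016} and \citet{gong2023}. The
lower bound applies the bandit change of measure \citep{kaufmann2016} to a
tree version of LeadingOnes \citep{droste2002}.

\section{Methodology}
\label{sec:method}

Proofs not given here appear in full in the supplementary material below.
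The letter $C$ denotes an absolute constant that may change between
occurrences. Logarithms are natural.

\subsection{Problem Formulation: Reflection with a Noisy Verifier}
\label{sec:formulation}

An instance consists of a countable set of memories, an initial memory, an
unknown risk $R(m)\in[0,1]$ for each memory, and a proposal kernel
$P(\cdot\mid m)$. A procedure can apply two operations to any memory $m$ it
has seen. A \emph{proposal} draws a fresh $m'\sim P(\cdot\mid m)$. A
\emph{probe} returns a score $Z\in[0,1]$ whose conditional mean given the
past is $R(m)$. An exact verifier is the special case $Z=R(m)$.

For $R(m)>0$, the relative improvement of a proposal is
\[
D=\bigl(1-R(m')/R(m)\bigr)_+ .
\]
The first assumption imposes Assumptions~5 and~6 of \citet{chen2026} at
every memory. Proposition~\ref{prop:monotone} treats the case in which they
hold only where exact SRMA can go.

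\begin{assumption}[SRMA Conditions]
\label{ass:srma}
There are $c_1,c_2\in(0,1]$ and $\beta\ge0$ such that, whenever $R(m)>0$,
\[
\Pr[D>0]\ge c_1R(m)^\beta,\qquad \E[D\mid D>0]\ge c_2 .
\]
\end{assumption}

The proof of~\eqref{eq:source} uses only the resulting drift inequality
\begin{equation}
\label{eq:drift}
\E D\ge cR(m)^\beta .
\end{equation}
Under noise, a different functional of $D$ sets the rate. Call a
nondecreasing function $W:(0,1]\to(0,1]$ a \emph{profile}.

\begin{assumption}[Cubic Corrective Mass]
\label{ass:cubic}
For every $m$ with $R(m)>0$ there is a scale $\Delta\in(0,1]$, which may
depend on $m$, such that
\[
\Delta^3\Pr[D\ge\Delta]\ge W(R(m)).
\]
\end{assumption}

Neither assumption restricts how harmful the other proposals are.

\begin{lemma}[From Drift to Cubic Mass]
\label{lem:cubic}
Assumption~\ref{ass:srma} implies Assumption~\ref{ass:cubic} with
$W(u)=c_1c_2^3u^\beta/4$ and a scale satisfying $\Delta^3\ge c_2^3/4$.
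Inequality~\eqref{eq:drift} alone, with $c\in(0,1]$, implies it with
$W(u)=c^3u^{3\beta}/4$.
\end{lemma}
\begin{proof}
Let $X\in[0,1]$ have mean $\mu>0$. If $x^3\Pr[X\ge x]<\mu^3/4$ for all
$x\in(0,1]$, then
\[
\mu\le\int_0^\infty\min\{1,\mu^3/(4x^3)\}\,dx=\tfrac32\,4^{-1/3}\mu<\mu ,
\]
which is impossible. So some $\Delta\in(0,1]$ has
$\Delta^3\ge\Delta^3\Pr[X\ge\Delta]\ge\mu^3/4$. Apply this to $D$
conditioned on $D>0$, and to $D$ itself.
\end{proof}

\paragraph{Critical risk.}
For real $N>0$ define
\begin{equation}
\label{eq:critical}
\eps_N=\inf\{u\in(0,1]:N\,u\,W(u)\ge1\},\qquad \inf\emptyset:=1 .
\end{equation}
The set in~\eqref{eq:critical} is closed upwards in $(0,1]$. Since $W$ is
nondecreasing and at most one, $\eps_N$ is nonincreasing in $N$, and
\begin{equation}
\label{eq:scaling}
\eps_N\ge1/N\quad(N\ge1),\qquad \eps_{N/a}\le a\,\eps_N\quad(a\ge1).
\end{equation}
The \emph{minimax risk} of a class of instances is the least worst-case
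value of $\E R(\text{output})$ among procedures that make at most $N$
probes and any number of proposals.

\subsection{Why Probes Are Necessary: A Bound for All Procedures}
\label{sec:lower}

A lower bound for gates alone would leave open whether it pays to stack
several edits before testing them. We therefore let the procedure know the
kernel and probe any memory at all.

\paragraph{Hidden-path construction.}
Fix $p\in(0,\frac14]$, $\Delta\in(0,\frac12]$ and $r\in(0,2^{-16}]$. Put
\[
K=\lfloor1/(2p)\rfloor,\qquad q=\lceil1/\Delta\rceil,\qquad L=16q,\qquad
\lambda=-\log(1-\Delta).
\]
Memories are words of length at most $L$ over $K$ reflections, and the
initial memory is empty. With probability $\frac12$ a proposal deletes the
last reflection. Otherwise it appends a uniformly random one. If the chosen
edit is impossible, it returns the same word.

An environment is a hidden word $z$ of length $L$. Let $a(v)$ be the length
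of the common prefix of $v$ and $z$. Probes are independent Bernoulli
variables with means
\begin{equation}
\label{eq:hard}
R_z(v)=r\,e^{-\lambda(L-|v|+2a(v))}\quad(v\ne z),\qquad R_z(z)=0 .
\end{equation}
At each $v\ne z$ exactly one edit helps. It is the next symbol of $z$ if $v$
is a prefix of $z$, and deletion otherwise. This edit has $D\ge\Delta$ and
probability at least $1/(2K)\ge p$. Since $\lambda\le2\Delta$ and
$L\le24/\Delta$, every nonzero risk lies in $[e^{-96}r,r]$.

\begin{proposition}[Cost of Finding the Path]
\label{prop:path}
If $N\le2^{-21}/(p\Delta^3r)$ and $z$ is uniform, then a procedure with $N$
probes outputs $z$ with probability at most $\frac12$.
\end{proposition}
\begin{proof}[Proof idea]
For each depth $k$ we record when the probes first carry appreciable
information about $z$ beyond depth $k$. A change of measure shows that
these times are typically of order $K/(r\Delta^2)$ apart, and there are of
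order $1/\Delta$ depths. See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Lower Bound]
\label{thm:lower}
For every $N\ge1$, the minimax risk is at least $1/C$ times
\begin{enumerate}
\item[(i)] $\eps_N$ under Assumption~\ref{ass:cubic}, for any profile
$W\le\frac1{32}$;
\item[(ii)] $\min\{1,(c_1c_2^3N)^{-1/(1+\beta)}\}$ under
Assumption~\ref{ass:srma}, if $c_1\le\frac14$ and $c_2\le\frac12$;
\item[(iii)] $\min\{1,(c^3N)^{-1/(1+3\beta)}\}$ under~\eqref{eq:drift}
alone, if $c\le\frac18$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $W(u)=c_1c_2^3u^\beta$ in (ii) and $W(u)=16c^3u^{3\beta}$ in (iii).
Set $r=2^{-22}\eps_N$. The point $\eps_N/2$ is outside the set
in~\eqref{eq:critical}, so $NrW(r)<2^{-21}$. In the three cases, take
\[
(p,\Delta)=\bigl(\tfrac14,(4W(r))^{1/3}\bigr),\qquad
(c_1r^\beta,c_2),\qquad \bigl(\tfrac14,4cr^\beta\bigr).
\]
Each choice has $p\Delta^3=W(r)$. All risks are at most $r$, so every
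environment~\eqref{eq:hard} belongs to the required class. By
Proposition~\ref{prop:path}, one of them forces expected risk at least
$e^{-96}r/2$.
\end{proof}

Some restriction on the parameters is needed. If $c_1=1$ and $\beta=0$,
every proposal is an improvement until the risk is zero. The small initial
risk is inessential: one can add a starting memory of risk one that always
proposes the empty word.

\subsection{RMA: Race-Gated Reflection}
\label{sec:rma}

RMA is built from races, trials, rounds and epochs. Its constants are
\[
M_d=16(d+3)^5,\quad \theta_d=\frac12-\frac1{2(d+2)},\quad
C_1=2\sum_{d\ge0}2^{-d}M_d,\quad H=2^{12},\quad \eta=\frac1{32C_1(H+1)} .
\]

\paragraph{Races.}
When a probe returns $Z$, declare a \emph{fault} with probability $Z$. Each
probe of $m$ then faults with conditional probability $R(m)$. A \emph{race}
between the incumbent $m$ and a candidate $m'$ repeatedly probes one of the
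two, chosen by a fair coin, until the first fault. It returns $+1$ if $m$
faulted and $-1$ otherwise. For $R(m)>0$, its expected number of probes is
at most $2/R(m)$ and its mean is
\[
y(m')=\frac{R(m)-R(m')}{R(m)+R(m')} .
\]
A candidate with $D>0$ has $y\ge D/2$. A race thus measures relative
improvement without knowing the size of the risk.

We use the following guarantee for median elimination \citep{evendar2006}.
Given $n$ Bernoulli arms and $\alpha,\eta\in(0,\frac12]$, it makes at most
$Cn\alpha^{-2}\log(1/\eta)$ pulls. With probability at least $1-\eta$, it
returns an arm whose mean is within $\alpha$ of the best.

\begin{definition}[Trial]
A trial at scale $\Delta\in(0,1]$ with pool size $n\ge1$ draws $n$ proposals
from $m$. It regards each as an arm that pays one when its race returns
$+1$, and selects one by median elimination with $\alpha=\Delta/16$. It
then runs $V=\lceil128\,n\Delta^{-2}\log(1/\eta)\rceil$ fresh races with the
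selected candidate, which \emph{passes} if their average is at least
$\Delta/4$.
\end{definition}

\begin{lemma}[Trial Guarantees]
\label{lem:trial}
Let $R(m)>0$, and let $m'$ be the selected candidate, with race mean $y$.
\begin{enumerate}
\item[(a)] The trial uses at most $C_0n/\Delta^2$ races, where $C_0$ is an
absolute integer.
\item[(b)] $\Pr[\text{pass and }y<\Delta/8]\le\eta^n$.
\item[(c)] The harm $h=(R(m')/R(m)-1)_+\ind\{\text{pass}\}$ satisfies
$\E h\le\eta\Delta$.
\item[(d)] Given a pool whose largest race mean is $y^*\ge\Delta/2$, the
candidate passes and has $y\ge3y^*/4$ with probability at least $1-2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. By Hoeffding's inequality, the average of the fresh
races deviates from $y$ by $\Delta/8$ in a given direction with probability
at most $e^{-V\Delta^2/128}\le\eta^n$. This proves (b). It also proves (d),
because successful selection gives
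$y\ge y^*-\Delta/8\ge3y^*/4\ge3\Delta/8$.

For (c), condition on a candidate with $y<0$. A passing sequence has at
least $V/2$ entries equal to $+1$, so its likelihood ratio against a fair
coin is at most $(1-y^2)^{V/2}$. A fair coin passes with probability at
most $\eta$. Also $R(m')/R(m)-1=2|y|/(1-|y|)\le4|y|/(1-y^2)$. Since
$V\ge16/\Delta^2$, the conditional mean of $h$ is at most
\[
4\eta|y|(1-y^2)^{V/2-1}\le4\eta|y|e^{-y^2V/4}\le4\eta/\sqrt V\le\eta\Delta .
\qedhere
\]
\end{proof}

The useful scale is unknown and may change after every commit. A round
therefore starts at the finest scale, where trials are cheapest, and moves
to coarser ones. As it does so it retests the finer scales, so that bad
luck at a useful fine scale rarely triggers an expensive search.

\begin{definition}[Round]
\label{def:round}
Let $B=8^J$ and $\Delta_s=2^{s-J}$ for $s=0,\ldots,J$. \emph{Batch} $(s,d)$
consists of $M_d$ independent trials from $m$ at scale $\Delta_s$ with pool
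size $8^s$. It \emph{fires} if a fraction at least $\theta_d$ of them pass.
Stage $j=0,\ldots,J$ runs the batches $(s,j-s)$ for $0\le s\le j$.

The round stops after the first stage in which a batch fires. It commits
the first passing candidate of the firing batch with the largest $s$. If no
batch fires by stage $J$, it keeps $m$. Its \emph{length} is
$\ell=\Delta_\sigma$, where $\sigma$ is the last stage run. Its \emph{gain}
$\gamma$ is $y_+$ for the committed candidate, or zero if there is none.
\end{definition}

\begin{lemma}[Gain Pays for Length]
\label{lem:round}
Let $R(m)>0$.
\begin{enumerate}
\item[(a)] The scales of all trials in a round sum to at most $C_1\ell$,
and a trial at scale $\Delta$ has pool size at most $B\Delta^3$. Hence the
round uses at most $C_0C_1B\ell$ races and $C_1B\ell$ proposals.
\item[(b)] Under Assumption~\ref{ass:cubic}, if $B\ge16/W(R(m))$, then
$\E\gamma\ge\E\ell/16$.
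\end{enumerate}
\end{lemma}
\begin{proof}[Proof idea]
The thresholds $\theta_d$ increase with $d$. Whatever the pass probability
of a scale, it is therefore unlikely to miss one threshold and then meet
the next. Most of the expected length comes from rounds that end at a
batch $(\sigma,0)$, and these typically gain a constant times their length.
See Appendix~\ref{app:round}.
\end{proof}

Algorithm~\ref{alg:rma} groups rounds into epochs with doubling budgets.
Put $C_2=3072\,C_0C_1(H+1)$. Given a budget $N$, let $\widehat m_N=m^{(k)}$
for the largest $k$ with $(1+C_2)(2^k-1)\le N$. This memory is available
after at most $N$ probes, and the run itself does not depend on $N$.

\begin{algorithm}[t]
\caption{Raced Memory Ascent}
\label{alg:rma}
\begin{algorithmic}[1]
\REQUIRE initial memory $m^{(0)}$
\FOR{epoch $k=0,1,2,\ldots$}
  \STATE $m\leftarrow m^{(k)}$; probe $m$ exactly $2^k$ times and let $S$
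  be the number of faults
  \IF{$S\ge1$}
    \STATE $B\leftarrow$ the largest power of $8$ not exceeding $S$
    \STATE run rounds with parameter $B$, updating $m$ after each, until
    their total length is at least $H$ or they have used $C_22^k$ probes;
    discard an unfinished round
  \ENDIF
  \STATE $m^{(k+1)}\leftarrow m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Epoch Contraction]
\label{lem:epoch}
Under Assumption~\ref{ass:cubic}, condition on the history before epoch $k$
and put $r=R(m^{(k)})$. Then $\E R(m^{(k+1)})\le\frac{17}{16}r$. If
$r>256\,\eps_{2^k}$, then $\E R(m^{(k+1)})\le r/4$. (Proof in
Appendix~\ref{app:epoch}.)
\end{lemma}

\begin{theorem}[Noisy Verifier Convergence and Rates]
\label{thm:main}
For every profile $W$, every instance satisfying
Assumption~\ref{ass:cubic}, and every $N\ge1$,
\[
\E R(\widehat m_N)\le C\,\eps_N .
\]
If $\sum_k\eps_{2^k}<\infty$, then also $R(\widehat m_N)\to0$ almost surely.
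\end{theorem}
\begin{proof}
Let $e_k=\E R(m^{(k)})$. Lemma~\ref{lem:epoch} gives
$e_{k+1}\le e_k/4+272\,\eps_{2^k}$. By~\eqref{eq:scaling},
$e_0\le1=\eps_1$ and $\eps_{2^k}\le2\eps_{2^{k+1}}$. Induction yields
\begin{equation}
\label{eq:epochs}
e_k\le1088\,\eps_{2^k}.
\end{equation}
The index defining $\widehat m_N$ has $2^k>N/(2+2C_2)$, so the bound
follows from~\eqref{eq:scaling}. If $\sum_k\eps_{2^k}<\infty$, then
$\sum_kR(m^{(k)})$ has finite mean and its terms tend to zero almost surely.
\end{proof}

Lemma~\ref{lem:cubic} and Theorems~\ref{thm:lower} and~\ref{thm:main}
combine as follows.

\begin{corollary}[Minimax Rates]
\label{cor:minimax}
In each case of Theorem~\ref{thm:lower}, the stated quantity equals the
minimax risk up to absolute constants, and RMA attains it. In particular,
for all parameter values in Assumption~\ref{ass:srma}, the risk of RMA
tends to zero almost surely and
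\[
\E R(\widehat m_N)\le C\,(c_1c_2^3N)^{-1/(1+\beta)} .
\]
\end{corollary}

Under the calibration assumption of \citet{chen2026}, task sub-optimality
is at most a fixed multiple of $R$, so it inherits these upper bounds.

\begin{remark}[Noise separates frequency from size]
The bound~\eqref{eq:source} depends on $c_1$ and $c_2$ only through their
product. With noise, at a fixed product, rare large improvements are
cheaper than frequent small ones. The drift inequality alone allows very
small improvements, and the minimax exponent then falls from $1/(1+\beta)$
to $1/(1+3\beta)$.
\end{remark}

\paragraph{Counting proposals.}
For $\eps\in(0,\frac12]$ and $c=c_1c_2$, let
\[
T^*(\eps)=\frac1c\int_\eps^1u^{-1-\beta}\,du .
\]
For $\beta>0$, this is the time at which the bound~\eqref{eq:source} with
$r_0=1$ reaches $\eps$. For $\beta=0$ it is $\log(1/\eps)/c$, which is that
time up to an absolute factor when $c\le\frac12$.

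When $c_2$ is known, we can replace Definition~\ref{def:round} by a
\emph{single-scale round}. It runs one trial with $\Delta=c_2/2$ and
$n=\lfloor B\Delta^3\rfloor$, or none if $n=0$. It commits the candidate if
it passes, and has length $\ell=\Delta$.

\begin{theorem}[Exact-Verifier Rates under Noise]
\label{thm:proposals}
Let Assumption~\ref{ass:srma} hold with $\beta\in[0,1]$, and let
$\eps\in(0,\frac12]$. There is a deterministic $k$ such that
$\E R(m^{(k)})\le\eps$ and computing $m^{(k)}$ takes at most
$C/(c_1c_2^3\eps^{1+\beta})$ probes. The expected number of proposals is at
most
\begin{enumerate}
\item[(i)] $C\,c_2^{-2}\,T^*(\eps)$ for Algorithm~\ref{alg:rma} as stated;
\item[(ii)] $C\,T^*(\eps)$ with single-scale rounds.
\end{enumerate}
If $c_1$ and $\beta$ are also known, capping $B$ makes the bound in (ii)
hold surely. (Proof in Appendix~\ref{app:proposals}.)
\end{theorem}

Thus one run achieves both the optimal number of probes and the proposal
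count guaranteed for exact SRMA. Without any parameter knowledge, the rates
in proposals remain geometric for $\beta=0$ and of order $T^{-1/\beta}$ for
$\beta>0$.

\paragraph{Monotone updates.}
RMA occasionally commits a harmful edit, which is why we imposed the
conditions at every memory. A small change removes this requirement. Call a
set of memories \emph{closed} if it contains $m^{(0)}$ and every strictly
improving proposal that can be drawn from one of its members. The memories
that exact SRMA can visit form such a set.

\begin{proposition}[Monotone RMA]
\label{prop:monotone}
Suppose Assumption~\ref{ass:srma} holds only on a closed set, and fix
$\delta\in(0,1)$. In epoch $k$, skip every trial with pool size below
$b_k=1+k+\log(1/\delta)$ and count it as not passing. Let $\mathcal G$ be
the event that every commit strictly lowers the risk. Then
$\Pr[\mathcal G]\ge1-\delta$ and, for all $N\ge1$,
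\[
\E\bigl[R(\widehat m_N)\ind_{\mathcal G}\bigr]\le
C\Bigl((c_1c_2^3N)^{-1/(1+\beta)}+\frac{\log(2N/\delta)}{c_2^3N}\Bigr).
\]
(Proof in Appendix~\ref{app:monotone}.)
\end{proposition}

For a known budget, taking $\delta=1/(2N)$ gives the same bound on
$\E R(\widehat m_N)$. The second term is of lower order whenever $\beta>0$.

\paragraph{Practical realisation.}
SRMA conditions each reflection on a verifier diagnostic. A fresh diagnostic
can be treated as part of the kernel. Epoch $k$ makes at most
$C_1(H+1)2^k$ proposals, so charging one call for each diagnostic changes
only the constants in the upper bounds.

\section{Conclusion}
\label{sec:conclusion}

The convergence rates of verifier-gated reflection do not require an exact
verifier. One-bit scores preserve the proposal rate, and the number of
scores needed is set by the cubic corrective mass. RMA attains that number
without knowing the size or frequency of improvements. In the worst case,
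no other search procedure does better by more than a constant factor.

\paragraph{Limitations.}
The results are theoretical, and we report no experiments. The absolute
constants are very large, so RMA as written is not a tuned method.
Theorem~\ref{thm:proposals} does not reproduce the explicit constants
of~\eqref{eq:source} or its dependence on $r_0$, and part (ii) needs $c_2$.
When the conditions hold only along improving trajectories and $\beta=0$,
our bound can lose a logarithm. We assume a fixed kernel and unbiased fresh
probes, which excludes a drifting environment and a reused validation set.

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:path}}
\label{app:lower}

The kernel does not depend on $z$, so proposals can be absorbed into the
random seed of the procedure. Put $A=1/(1024\,r\Delta^2)$. Then $A\ge256$,
$q\ge2$, $K\ge\max\{2,1/(4p)\}$, and the hypothesis implies
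\begin{equation}
\label{eq:budget}
N\le qKA/384 .
\end{equation}
Pad the procedure to exactly $N$ probes, and then probe its output
$N'=\lfloor4A/L^2\rfloor+1$ more times. Since $L\ge32$, we have
$N'\le A/128\le qKA/512$.

Let $v_1,\ldots,v_{N+N'}$ be the probed words. For $0\le k\le L/2$ define
\[
I_k(t)=\sum_{i\le t}(a(v_i)-k)_+^2,\qquad
U_k(t)=\#\{i\le t:a(v_i)\ge k\}.
\]
Let $\tau_k$ be the first $t\le N+N'$ with $I_k(t)>A$, or $\infty$ if there
is none. These times are nondecreasing in $k$. Define
\[
F_k=\{\tau_k<\infty,\ U_k(\tau_k)\le KA/48\}.
\]

\paragraph{Step 1: $F_k$ is unlikely under a truncated law.}
Let $\mathbb P$ be the true joint law. Under $\mathbb Q_k$, let $z$ still be
uniform, but let a probe of any word $v$ have mean
\[
R_z^k(v)=r\,e^{-\lambda(L-|v|+2\min\{a(v),k\})}.
\]
Under $\mathbb Q_k$, the probed words and $z_1,\ldots,z_k$ are jointly
independent of the rest of $z$. Condition on them. This determines which
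probes have $a(v_i)\ge k$. Each such probe has $a(v_i)\ge k+j$ with
probability at most $K^{-j}$, so its expected contribution to $I_k$ is at
most
\[
\sum_{j\ge1}(2j-1)K^{-j}=\frac{K+1}{(K-1)^2}\le\frac6K .
\]
On $F_k$, the first $\lfloor KA/48\rfloor$ such probes contribute more than
$A$. Markov's inequality gives $\mathbb Q_k(F_k)\le\frac18$.

\paragraph{Step 2: change of measure.}
Write $\rho'=R_z(v)$ and $\rho=R_z^k(v)$, so that
$\rho'\le\rho\le r\le\frac12$. For $v\ne z$,
\[
1-\rho'/\rho\le2\lambda(a(v)-k)_+\le4\Delta(a(v)-k)_+ .
\]
The final bound also holds at $v=z$, because $L-k\ge8/\Delta$. The
Bernoulli divergence therefore satisfies
\[
\mathrm{kl}(\rho',\rho)\le\frac{(\rho-\rho')^2}{\rho(1-\rho)}
\le32\,r\Delta^2(a(v)-k)_+^2 .
\]
Given $z$ and the seed, whether $\tau_k=t$ is decided before the answer to
probe $t$ is seen. So $F_k$ is determined by $z$, the seed, and the answers
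to probes with index below $\tau_k$. These probes contribute at most $A$ to
$I_k$. By the chain rule, the divergence from $\mathbb P$ to $\mathbb Q_k$
on these data is at most $32r\Delta^2A=\frac1{32}$. Pinsker's inequality
gives $\mathbb P(F_k)\le\frac18+\frac18=\frac14$.

\paragraph{Step 3: adding the delays.}
Suppose the output is $z$. The extra probes contribute at least
$N'L^2/4>A$ to $I_{L/2}$, so all the $\tau_k$ are finite. Consider the $q$
depths $k=8,16,\ldots,L/2$. Since $I_{k-8}\ge64U_k$, we have
$U_k(\tau_{k-8}-1)\le A/64$. If $F_k$ fails, then $U_k(\tau_k)>KA/48$, and
hence
\[
\tau_k-\tau_{k-8}>\frac{KA}{48}-\frac A{64}-1
\ge\frac{5KA}{384}-1\ge\frac{KA}{96}.
\]
If at least $q/2$ of these events fail, then
$N+N'\ge\tau_{L/2}\ge qKA/192$. This contradicts~\eqref{eq:budget} and the
bound on $N'$. So the output can equal $z$ only if more than $q/2$ of the
events $F_k$ occur. By Step~2 and Markov's inequality, that has probability
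at most $\frac12$. \qed

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

The scales used in stage $j$ sum to
$\sum_{d\le j}M_d2^{-d}\Delta_j\le C_1\Delta_j/2$. Also
$\sum_{j\le\sigma}\Delta_j\le2\ell$ and $8^s=B\Delta_s^3$. With
Lemma~\ref{lem:trial}(a), this proves (a).

For (b), sample all batches $(s,d)$ with $d\ge0$ independently in advance.
Let $a_s$ be the pass probability of a trial at scale $\Delta_s$, and let
$f_s$ be the least $d$ for which batch $(s,d)$ fires.

\paragraph{Step 1: a late first firing is rare at every scale.}
For $d\ge1$, the midpoint of $\theta_{d-1}$ and $\theta_d$ is at distance
at least $1/(4(d+2)^2)$ from both. The event $f_s=d$ requires that batch
$(s,d-1)$ does not fire and that batch $(s,d)$ does. If $a_s$ is at least
the midpoint, apply Hoeffding's inequality to the first requirement.
Otherwise apply it to the second. Both batches have at least $16(d+2)^5$
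trials, so
\begin{equation}
\label{eq:late}
\Pr[f_s=d]\le e^{-2(d+2)}\le4^{-d}/32 .
\end{equation}

\paragraph{Step 2: one scale fires reliably.}
Take $\Delta$ from Assumption~\ref{ass:cubic}. Since
$\Delta^3\ge W(R(m))\ge16/B$, there is an index $s^*$ with
$\Delta_{s^*}\le\Delta<2\Delta_{s^*}$. Then
\[
8^{s^*}\Pr[D\ge\Delta_{s^*}]\ge\tfrac18B\Delta^3\Pr[D\ge\Delta]\ge2 .
\]
A pool at this scale thus contains a candidate with $y\ge\Delta_{s^*}/2$
with probability at least $1-e^{-2}$. Lemma~\ref{lem:trial}(d) gives
$a_{s^*}\ge(1-e^{-2})(1-2\eta)\ge\frac34$. As $\theta_d<\frac12$, for every
$d\ge0$,
\begin{equation}
\label{eq:reliable}
\Pr[\text{batch }(s^*,d)\text{ does not fire}]\le e^{-M_d/8}\le4^{-d}/32 .
\end{equation}

\paragraph{Step 3: accounting for the length.}
Put $\pi_s=\Pr[\sigma\ge s]$, so that $\sum_s\pi_s\Delta_s\le2\E\ell$. The
event $\{\sigma\ge s\}$ depends only on scales with index below $s$. It is
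therefore independent of all batches $(s,d)$.

Let $g=\ell\,\ind\{\text{batch }(\sigma,0)\text{ fires}\}$. If $g=0$, there
are two possibilities. In the first, some batch $(s,d)$ with $d\ge1$ fires
in the last stage. Then $\sigma\ge s$, $f_s=d$ and $\ell=2^d\Delta_s$. In
the second, nothing fires. Then $\sigma\ge s^*$, batch $(s^*,J-s^*)$ does
not fire, and $\ell=2^{J-s^*}\Delta_{s^*}$. By independence,
\eqref{eq:late} and~\eqref{eq:reliable},
\[
\E\ell\le\E g+\sum_s\pi_s\Delta_s\sum_{d\ge1}\frac{2^{-d}}{32}
+\frac{\pi_{s^*}\Delta_{s^*}}{32}\le\E g+\frac{\E\ell}8 .
\]

\paragraph{Step 4: accounting for the gain.}
Call a trial \emph{unsound} if it passes a candidate with $y<\Delta/8$,
where $\Delta$ is its scale. Let $X$ be the sum of the scales of the
unsound trials that are run. Whether a trial is run is decided before it
starts, so Lemma~\ref{lem:trial}(b) and part (a) give
$\E X\le\eta C_1\E\ell$.

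When $g>0$, the committed candidate comes from a trial at scale $g$. Hence
$\gamma\ge(g-X)/8$ in all cases, and
\[
\E\gamma\ge\tfrac18\bigl(\tfrac78-\eta C_1\bigr)\E\ell\ge\E\ell/16 . \tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:epoch}}
\label{app:epoch}

Write $N=2^k$. An incumbent of risk zero never faults, so it is never
replaced. We may thus assume $r>0$.

Consider the \emph{uncapped} epoch, which ignores the probe limit and stops
when the total length reaches $H$ or the incumbent has risk zero. The
actual epoch returns the incumbent after some initial segment of its
rounds. Given $S$, the number of rounds is bounded. Their lengths sum to at
most $H+1$, so the scales of all trials sum to at most $C_1(H+1)$.

\paragraph{Step 1: total harm.}
Let $h_i$ and $\Delta^{(i)}$ be the harm and the scale of the $i$th trial,
and put $G=\prod_i(1+h_i)\ge1$. By Lemma~\ref{lem:trial}(c), the partial
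products of $(1+h_i)e^{-\eta\Delta^{(i)}}$ form a supermartingale.
Therefore
\begin{equation}
\label{eq:harm}
\E[G\mid S]\le e^{\eta C_1(H+1)}=e^{1/32}\le\tfrac{17}{16},\qquad
\E[\log G\mid S]\le\tfrac1{32}.
\end{equation}
A commit multiplies the risk by $(1-y)/(1+y)$. This is at most
$e^{-2\gamma}$ when $y\ge0$, and equals $1+h$ for the relevant trial when
$y<0$. Thus any sequence of consecutive rounds multiplies the risk by at
most
\begin{equation}
\label{eq:ratio}
G\exp\Bigl(-2\sum\gamma\Bigr),
\end{equation}
where the sum is over those rounds. The first claim follows.

\paragraph{Step 2: the parameter $B$ is large enough.}
Now let $r>256\eps_N$. By~\eqref{eq:critical}, $NrW(r/256)\ge256$, and in
particular $Nr\ge256$. The count $S$ is binomial with mean $Nr$. By
Chebyshev's inequality, $Nr/2\le S\le3Nr/2$ except with probability
$\frac1{64}$. In Steps~3 and~4 we condition on such a value of $S$. Then
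\begin{equation}
\label{eq:B}
16/W(r/16)\le Nr/16\le B\le3Nr/2 .
\end{equation}

\paragraph{Step 3: the risk falls.}
Let $\nu$ be the first round after which the risk is at most $r/16$ or the
total length is at least $H$. Every round $i\le\nu$ starts at risk above
$r/16$, so Lemma~\ref{lem:round}(b) applies to it. Applying~\eqref{eq:ratio}
to the first $\nu-1$ rounds gives $2\sum_{i<\nu}\gamma_i\le\log16+\log G$,
and $\gamma_\nu\le1$. The event $\{i\le\nu\}$ is determined before round
$i$, so by~\eqref{eq:harm},
\[
\E\sum_{i\le\nu}\ell_i\le16\,\E\sum_{i\le\nu}\gamma_i
\le16\Bigl(1+\tfrac12\log16+\tfrac1{64}\Bigr)\le48 .
\]
Except with probability $48/H\le\frac1{64}$, the total length after round
$\nu$ is below $H$. In that case the risk has fallen to at most $r/16$.

\paragraph{Step 4: the probes suffice.}
The first $\nu$ rounds contain at most $C_0C_1B(H+1)$ races, each with
conditional expected cost at most $32/r$. By~\eqref{eq:B}, their expected
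total cost is at most $48C_0C_1(H+1)N=C_2N/64$. They therefore finish
within the probe limit except with probability $\frac1{64}$.

Let $\mathcal B$ be the union of the three exceptional events, so that
$\Pr[\mathcal B]\le\frac3{64}$. By~\eqref{eq:ratio}, the final risk is at
most $rG/16$ outside $\mathcal B$, and at most $rG$ always. Since $G\ge1$,
\[
\E R(m^{(k+1)})\le r\Bigl(\tfrac1{16}+\Pr[\mathcal B]+\E[G-1]\Bigr)\le r/4 .
\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:proposals}}
\label{app:proposals}

Put $\kappa=c_1c_2^3/4$ and $W(u)=\kappa u^\beta$. Write
$u_j=\eps_{2^j}=\min\{1,(\kappa2^j)^{-1/(1+\beta)}\}$.

\paragraph{Single-scale rounds satisfy Lemma~\ref{lem:round}.}
Part (a) is immediate. For (b), let $p=\Pr[D>0]$ and $B\ge16/W(R(m))$. Then
$B\Delta^3\ge8/p$, so $n\ge1/p$. The pool contains an improving candidate
with probability at least $1-1/e$.

Given that it does, the relative improvement $D_1$ of the first such
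candidate has the law of $D$ given $D>0$. Hence
$\E[D_1\ind\{D_1\ge\Delta\}]\ge c_2-\Delta=\Delta$. When $D_1\ge\Delta$,
Lemma~\ref{lem:trial}(d) gives $\gamma\ge3D_1/8$ with conditional
probability at least $1-2\eta$. Therefore
\[
\E\gamma\ge(1-1/e)(1-2\eta)\tfrac38\Delta\ge\ell/16 .
\]
Appendix~\ref{app:epoch} uses only Lemmas~\ref{lem:trial}
and~\ref{lem:round} and the fact that lengths are at most one and bounded
away from zero. So~\eqref{eq:epochs} holds for both kinds of round.

\paragraph{Probes.}
Let $k$ be the least index with $1088u_k\le\eps$. Then
$\eps/2176<u_k<1$. The first $k$ epochs use at most
$(1+C_2)2^k=(1+C_2)\kappa^{-1}u_k^{-1-\beta}\le C\kappa^{-1}\eps^{-1-\beta}$
probes.

\paragraph{Proposals.}
An epoch makes at most $C_1(H+1)B$ proposals with the original rounds. With
single-scale rounds it makes at most $(H+1)B\Delta^2\le CBc_2^2$. Set $B=0$
if $S=0$. In epoch $j$, we have $\E B\le\E S\le1088\cdot2^ju_j$
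by~\eqref{eq:epochs}.

The terms $2^ju_j$ with $\kappa2^j<1$ sum to at most $2/\kappa$. For every
other $j$, we have $u_j/u_{j+1}\ge\sqrt2$, and so
\[
2^ju_j=\kappa^{-1}u_j^{-\beta}\le3\kappa^{-1}\int_{u_{j+1}}^{u_j}u^{-1-\beta}\,du .
\]
Because $\beta\le1$ and $\eps\le\frac12$, we have
$\int_\eps^1u^{-1-\beta}du\ge\eps^{-\beta}/3$ and
$\int_{\eps/2176}^\eps u^{-1-\beta}du\le C\eps^{-\beta}$. It follows that
\[
\sum_{j<k}2^ju_j\le\frac2\kappa+\frac3\kappa\int_{\eps/2176}^1u^{-1-\beta}\,du
\le C\,c_2^{-2}\,T^*(\eps).
\]
This proves (i) and (ii).

If all parameters are known, cap $B$ in epoch $j$ at the least power of $8$
that is at least $16\cdot2^ju_j$. Then $B\le128\cdot2^ju_j$ surely. When
$r>256u_j$, we have $2^ju_j=1/W(u_j)\ge1/W(r/16)$. The two bounds
$16/W(r/16)\le B\le3Nr/2$ used in Appendix~\ref{app:epoch} thus still hold,
and the same sum bounds the number of proposals surely. \qed

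\section{Proof of Proposition~\ref{prop:monotone}}
\label{app:monotone}

Every scale is at least $1/B$, so epoch $k$ runs at most
$C_1(H+1)B\le2^k/(32\eta)$ trials. By Lemma~\ref{lem:trial}(b), each is
unsound with conditional probability at most
$\eta^{b_k}\le\eta e^{-k}\delta$. Hence
$\Pr[\mathcal G^c]\le\frac\delta{32}\sum_k(2/e)^k\le\delta$.

Skipping a trial preserves Lemma~\ref{lem:trial}(a)--(c). The proof of
Lemma~\ref{lem:round}(b) uses part (d) only at the index $s^*$. At a memory
in the closed set, Lemma~\ref{lem:cubic} lets us choose this index with
$8^{s^*}\ge Bc_2^3/32$. It is not skipped if $B\ge32b_k/c_2^3$. So
Lemma~\ref{lem:round}(b) holds on the closed set in epoch $k$, with profile
\[
W_k(u)=\min\{c_1c_2^3u^\beta/4,\ c_2^3/(2b_k)\}.
\]

Let $\widetilde R_k$ equal $R(m^{(k)})$ if every earlier commit strictly
lowered the risk, and zero otherwise. In Appendix~\ref{app:epoch}, also
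stop $\nu$ at the first commit that does not lower the risk. Every round up
to $\nu$ then starts in the closed set, so Steps~1--4 apply. Outside
$\mathcal B$, either the risk reaches $r/16$ or $\widetilde R_{k+1}=0$. We
obtain
\[
\E\widetilde R_{k+1}\le\tfrac14\E\widetilde R_k+272\,\widetilde u_k,\qquad
\widetilde u_k=\min\Bigl\{1,\max\Bigl\{(c_1c_2^32^{k-2})^{-1/(1+\beta)},
\frac{2b_k}{c_2^32^k}\Bigr\}\Bigr\},
\]
where $\widetilde u_k$ is the critical risk of $W_k$ at budget $2^k$. Since
$\widetilde u_0=1$ and $\widetilde u_k\le2\widetilde u_{k+1}$, induction
gives $\E\widetilde R_k\le1088\,\widetilde u_k$. Finally,
$R(m^{(k)})\ind_{\mathcal G}\le\widetilde R_k$, and the index defining
$\widehat m_N$ satisfies $2^k\ge N/C$ and $b_k\le C\log(2N/\delta)$. \qed

\end{document}
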